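\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}

\newcommand{\cocoap}{\textsc{CoCoA}$^{+}$\xspace}
\newcommand{\proxcocoa}{\textsc{proxCoCoA}$^{+}$\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\dv}{\boldsymbol{\Delta}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bD}{\mathcal{D}}
\newcommand{\bP}{\mathcal{P}}
\newcommand{\Gk}{\mathcal{G}^{\sigma'}_k}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{$L_1$-Regularized Distributed Optimization:\\ A Short Proof of the Primal-Dual Rate}
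\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \proxcocoa framework of Smith, Forte, Jordan and Jaggi comes with an $O(1/T)$ bound on the duality gap, for arbitrary approximate local solvers and without strong convexity. We give a self-contained proof of this bound in less than a page, with the original constants. It consists of one chain of inequalities followed by three substitutions. We also show that the original statement needs one correction. It evaluates the dual objective at the gradient of the averaged iterate. This is valid for quadratic losses, including Lasso, but a three-dimensional example shows that it fails for general smooth losses. With the average of the gradients in its place, the bound holds for every smooth convex loss.
\end{abstract}

\section{Introduction}

This note concerns the distributed training of sparse linear models, that is, problems such as
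\[
\min_{\av\in\R^n}\ f(A\av)+\lambda\|\av\|_1 ,
\]
where $f$ is a smooth loss and the columns of $A$ are stored on different machines. In the \proxcocoa framework of Smith, Forte, Jordan and Jaggi \cite{SFJJ}, each machine improves a local model with a solver of its choice, and the machines then exchange a single vector. The main theorem of that paper, \cite[Theorem 1]{SFJJ}, gives an explicit number of rounds, of order $1/\epsilon$, that brings the expected duality gap below $\epsilon$.

Its proof follows \cite{SDCA,Ma}. Three lemmas lead to a bound on the progress made in one round. They select subgradients of the conjugate regularizers, expand the gap coordinate by coordinate, and control a remainder term through block spectral norms and the duality between Lipschitz continuity and bounded support. A rate is then proposed and verified by induction, using a schedule of step lengths and the inequality of arithmetic and geometric means.

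All of these devices can be avoided. Let $\ell$ be the objective with $f$ replaced by its tangent at the current iterate. The duality gap is the amount by which $\ell$ can be decreased, and the local subproblems add up to $\ell$ plus a quadratic. The progress bound is then just the convexity of $\ell$ on a segment, and the rate follows by telescoping.

\subsection{Contributions}

\paragraph{A short proof.}
Appendix~\ref{app:main} contains the entire proof of the main theorem. It uses convexity, the quadratic upper bound for smooth functions, and the Cauchy--Schwarz inequality, and it invokes no other result. The same lines give the geometric rate for strongly convex regularizers and the rates for general aggregation parameters. The individual ideas come from the analysis of conditional and proximal gradient methods, and Section~\ref{sec:related} credits each of them.

\paragraph{The correct certificate.}
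The proof in \cite{SFJJ} applies Jensen's inequality to the gap function, which need not be convex when $f$ is not quadratic. We show that no other argument can replace this step, because the statement as printed is false for general $f$ (Proposition~\ref{prop:counter}). We prove the printed conclusion for quadratic $f$. For every $f$, we prove it with the dual vectors averaged along with the iterates. Neither statement needs more rounds than \cite{SFJJ}, and the two coincide when $f$ is quadratic.

\section{Setup}

The problem to be solved is
\begin{equation}\label{eq:A}\tag{A}
\min_{\av\in\R^n}\ \Big[\ \bD(\av):=f(A\av)+g(\av)\ \Big],
\qquad g(\av)=\sum_{i=1}^n g_i(\alpha_i).
\end{equation}
The matrix $A\in\R^{d\times n}$ has columns $\xv_i$ and rows $\yv_j^T$. The function $f:\R^d\to\R$ is convex and $(1/\tau)$-smooth, so that
\begin{equation}\label{eq:smooth}
0\ \le\ f(\vv')-f(\vv)-\nabla f(\vv)^T(\vv'-\vv)\ \le\ \tfrac1{2\tau}\|\vv'-\vv\|^2
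\qquad\text{for all }\vv,\vv'.
\end{equation}
Each $g_i:\R\to\R\cup\{+\infty\}$ is closed, convex, and finite at the starting value $0$. For $L>0$, we say that $g_i$ has \emph{$L$-bounded support} if it equals $+\infty$ outside $[-L,L]$. The $L_1$ penalty is brought into this class by restricting it to a large interval \cite{SFJJ,Dunner}. We write $\bD^\star$ for the optimal value, which is finite under the hypotheses of either theorem below.

\paragraph{Data partitioning.}
There are $K$ machines. Machine $k$ holds the $n_k$ columns indexed by $\mathcal P_k$, where $\mathcal P_1,\dots,\mathcal P_K$ partition $\{1,\dots,n\}$. For $\dv\in\R^n$, the vector $\dv_{[k]}$ agrees with $\dv$ on $\mathcal P_k$ and vanishes elsewhere.

\section{The \proxcocoa Algorithmic Framework}

We recall the method of \cite{SFJJ} as Algorithm~\ref{alg}.

\paragraph{Data-local quadratic subproblems.}
At the iterate $\av$, with $\wv=\nabla f(A\av)$, machine $k$ works on the function
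\begin{equation}\label{eq:sub}
\Gk(\dv_{[k]}):=\frac1K f(A\av)+\wv^TA\dv_{[k]}
+\frac{\sigma'}{2\tau}\|A\dv_{[k]}\|^2+\sum_{i\in\mathcal P_k}g_i(\alpha_i+\Delta_i).
\end{equation}
Its solver may be randomized, and only has to achieve a fixed fraction of the possible decrease.

\begin{assumption}[$\Theta$-approximate solution \cite{Ma,SFJJ}]\label{asm}
For some $\Theta\in[0,1)$, the output of every machine $k$ in every round $t$ satisfies, conditionally on the earlier rounds,
\[
\E\,\Gk(\dv^{(t)}_{[k]})\ \le\ \Theta\,\Gk(\0)+(1-\Theta)\min\Gk .
\]
\end{assumption}

\begin{algorithm}[h]
\caption{\proxcocoa \cite{SFJJ}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} parameters $\gamma\in(0,1]$ and $\sigma'>0$. Set $\av^{(0)}:=\0$.
\FOR{$t=0,1,2,\dots$}
\STATE each machine $k$ finds a $\Theta$-approximate minimizer $\dv^{(t)}_{[k]}$ of \eqref{eq:sub} at $\av=\av^{(t)}$
\STATE $\av^{(t+1)}:=\av^{(t)}+\gamma\dv^{(t)}$, where $\dv^{(t)}:=\sum_k\dv^{(t)}_{[k]}$
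\STATE the machines exchange the vectors $A\dv^{(t)}_{[k]}$ to form $A\av^{(t+1)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Primal-Dual Context}

With $h^*(\wv):=\sup_{\vv}\,[\wv^T\vv-h(\vv)]$ denoting the conjugate of a function $h$, the dual of \eqref{eq:A} is
\begin{equation}\label{eq:B}\tag{B}
\min_{\wv\in\R^d}\ \Big[\ \bP(\wv):=f^*(\wv)+g^*(-A^T\wv)\ \Big].
\end{equation}
For any pair $(\av,\wv)$, the sum $\bP(\wv)+\bD(\av)$ is nonnegative, and so it bounds the suboptimality of both vectors. Choosing $\wv$ to be the gradient gives the gap function
\[
G(\av):=\bP(\wv(\av))+\bD(\av),\qquad \wv(\av):=\nabla f(A\av).
\]

\section{Convergence Analysis}\label{sec:conv}

We adopt the conventions of \cite[Section 4]{SFJJ}:
\[
n_k=n/K,\qquad \|\xv_i\|\le1,\qquad \gamma=1,\qquad \sigma'=K.
\]
Appendix~\ref{app:general} removes all four. Throughout, $\av^{(t)}$ denotes the iterates of Algorithm~\ref{alg} under Assumption~\ref{asm}, and
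\[
q:=1-\Theta,\qquad \delta_t:=\E\,\bD(\av^{(t)})-\bD^\star,\qquad G_t:=\E\,G(\av^{(t)}).
\]

\subsection{General Convex $g_i$}

\begin{theorem}\label{thm:main}
Suppose that each $g_i$ has $L$-bounded support, and put $C:=2L^2n^2/\tau$. Let $\epsilon>0$, and let $t_0,T_0,T$ be nonnegative integers with
\begin{equation}\label{eq:T}
t_0\ge\frac1q\log\frac{\delta_0}{C},\qquad
T_0\ge t_0+\Big[\frac2q\Big(\frac{4C}{\epsilon}-1\Big)\Big]_+,\qquad
N:=T-T_0\ge\max\Big\{\frac1q,\frac{2C}{q\epsilon}\Big\}.
\end{equation}
Define the averages
$\bar\av:=\frac1N\sum_{t=T_0}^{T-1}\av^{(t)}$ and
$\bar\wv:=\frac1N\sum_{t=T_0}^{T-1}\wv(\av^{(t)})$. Then
\begin{equation}\label{eq:main}
\E\big[\bP(\bar\wv)+\bD(\bar\av)\big]\ \le\ \frac1N\sum_{t=T_0}^{T-1}G_t\ \le\ \epsilon .
\end{equation}
If $f$ is quadratic, or more generally if $G$ is convex, then also
$\E[\bP(\wv(\bar\av))+\bD(\bar\av)]\le\epsilon$.
\end{theorem}

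The conditions on $T_0$ and $T$ are exactly those of \cite[Theorem 1]{SFJJ}. The condition on $t_0$ there has $2L^2Kn/\tau$ in place of $C$, and it implies ours because $K\le n$. The second inequality in \eqref{eq:main} also says that, for every $f$, an iterate $\hat\av$ drawn uniformly from the averaging window satisfies $\E\,G(\hat\av)\le\epsilon$.

\paragraph{Choice of the dual vector.}
In \cite{SFJJ}, the last conclusion of Theorem~\ref{thm:main} is asserted for all smooth convex $f$. In that generality it fails by an unbounded factor, even with one machine and an exact solver.

\begin{proposition}\label{prop:counter}
Fix $n=d=3$, $A=I$, $K=1$, $L=1$, $\tau=1/2$ and $\Theta=0$, and let each $g_i$ be the indicator function of $[-1,1]$. There is a constant $c>0$ with the following property. For every large integer $m$ there is a convex $(1/\tau)$-smooth $f$ such that, for $\epsilon=72/m$ and the smallest $t_0,T_0,T$ allowed by \cite[Theorem 1]{SFJJ},
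\[
\bP(\wv(\bar\av))+\bD(\bar\av)\ \ge\ c/\sqrt m .
\]
\end{proposition}

The only non-quadratic loss among the applications in \cite{SFJJ} is the logistic loss. For it, the vector $\wv(\bar\av)$ does retain the $O(1/T)$ rate, up to a data-dependent factor (Appendix~\ref{app:logistic}).

\subsection{Strongly Convex $g_i$}

\begin{theorem}\label{thm:strong}
Suppose that each $g_i$ is $\mu$-strongly convex with $\mu>0$, and put $\kappa:=\frac{\mu\tau+n}{q\mu\tau}$. Then $\delta_T\le\epsilon$ whenever $T\ge\kappa\log(\delta_0/\epsilon)$, and $G_T\le\epsilon$ whenever $T\ge\kappa\log(\kappa\delta_0/\epsilon)$.
\end{theorem}

Under the normalization $\delta_0\le n$, which is used in the proof of \cite[Theorem 2]{SFJJ}, these are the bounds of that theorem.\footnote{The dependence on $\delta_0$ cannot be dropped. Take $n=d=K=1$, $A=1$, $\tau=\mu=1$, $f(v)=(v-b)^2/2$ and $g(\alpha)=\alpha^2/2$. A solver that moves halfway to the minimizer has $\Theta=1/4$ and gives $\delta_T=4^{-T-1}b^2$, which is unbounded in $b$.}
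The two theorems are proved in Appendix~\ref{app:proofs}, and Proposition~\ref{prop:counter} in Appendix~\ref{app:counter}.

\section{Related Work}\label{sec:related}

\paragraph{Dual coordinate ascent and distributed solvers.}
The closest work is the analysis of SDCA by Shalev-Shwartz and Zhang \cite{SDCA}, which was carried over to the distributed setting in \cite{Ma,SFJJ,JMLR}. The form of the progress bound \eqref{eq:rec}, the division into three stages, the first and third of our substitutions, and the option of returning a random iterate all come from there. We replace the derivation of the progress bound and the middle stage, which account for most of the length of those proofs. Averaging the vectors $\wv(\av^{(t)})$ is also an existing idea: it appears in proximal SDCA \cite{ProxSDCA} and in the decentralized method \textsc{CoLa} \cite[Theorem 2]{COLA}. We know of no earlier example showing that $\wv(\bar\av)$ cannot be used instead.

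\paragraph{Conditional gradient methods.}
The identity \eqref{eq:gap}, which identifies $G$ with the Frank--Wolfe gap, is standard in the study of those methods \cite{Jaggi,Bach,Pena,Zhao}. Our chain \eqref{eq:chain} compares a round of Algorithm~\ref{alg} with a conditional gradient step of length $s$. D\"unner et al.\ \cite[Lemma 1]{Dunner} prove an algorithm-independent relative of \eqref{eq:rec} and note its similarity to \cite{Bach}. Applied to an $O(1/T)$ rate for the objective, their general theorem gives $O(1/\sqrt T)$ for the gap.

\paragraph{Inexact proximal methods.}
Testing a proximal model on a segment is Nesterov's technique \cite{Nesterov13}. Lee and Wright \cite{LeeWright} use it under the multiplicative accuracy of Assumption~\ref{asm}. Their segment ends at a minimizer, and they obtain a linear phase followed by an $O(1/T)$ phase for the objective value. Leaving the endpoint free is what brings in the gap. Telescoping the reciprocals $1/\delta_t$ is the textbook argument for gradient descent \cite[Section 2.1.5]{Nesterov04}.

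\paragraph{Splitting methods.}
Wu and Wang \cite{WuWang} identify ridge-regularized \cocoap with a proximal ADMM scheme and give a short ergodic analysis of such schemes. It requires a positive definite metric and summable additive errors, so it does not cover the setting of Theorem~\ref{thm:main}.

{\small
\begin{thebibliography}{99}

\bibitem{Bach}
F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM Journal on Optimization}, 25(1):115--129, 2015.

\bibitem{Dunner}
C.~D\"unner, S.~Forte, M.~Tak\'a\v{c}, and M.~Jaggi. Primal-dual rates and certificates. In \emph{ICML}, 2016.

\bibitem{COLA}
L.~He, A.~Bian, and M.~Jaggi. \textsc{CoLa}: Decentralized linear learning. In \emph{NeurIPS}, 2018.

\bibitem{Jaggi}
M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{LeeWright}
C.-p.~Lee and S.~J. Wright. Inexact successive quadratic approximation for regularized optimization. \emph{Computational Optimization and Applications}, 2019. arXiv:1803.01298.

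\bibitem{Ma}
C.~Ma, V.~Smith, M.~Jaggi, M.~I. Jordan, P.~Richt\'arik, and M.~Tak\'a\v{c}. Adding vs.\ averaging in distributed primal-dual optimization. In \emph{ICML}, 2015.

\bibitem{Nesterov04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Nesterov13}
Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Mathematical Programming}, 140(1):125--161, 2013.

\bibitem{Pena}
J.~F. Pe\~na. Affine invariant convergence rates of the conditional gradient method. \emph{SIAM Journal on Optimization}, 33(4):2654--2674, 2023.

\bibitem{ProxSDCA}
S.~Shalev-Shwartz and T.~Zhang. Proximal stochastic dual coordinate ascent. arXiv:1211.2717, 2012.

\bibitem{SDCA}
S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14:567--599, 2013.

\bibitem{SFJJ}
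V.~Smith, S.~Forte, M.~I. Jordan, and M.~Jaggi. $L_1$-regularized distributed optimization: A communication-efficient primal-dual framework. arXiv:1512.04011, 2015.

\bibitem{JMLR}
V.~Smith, S.~Forte, C.~Ma, M.~Tak\'a\v{c}, M.~I. Jordan, and M.~Jaggi. CoCoA: A general framework for communication-efficient distributed optimization. \emph{Journal of Machine Learning Research}, 18(230):1--49, 2018.

\bibitem{WuWang}
R.~Wu and A.~Wang. On the relationship between CoCoA and ADMM for distributed empirical risk minimization. arXiv:2502.00470, 2025.

\bibitem{Zhao}
R.~Zhao. On the convergence rate of the duality gap in the generalized Frank--Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.

\end{thebibliography}
}

\clearpage
\appendix
\part*{Appendix}

\section{Convergence Proofs}\label{app:proofs}

\subsection{Proof of the Main Result (Theorem~\ref{thm:main})}\label{app:main}

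\paragraph{One round.}
Fix $\av\in\dom g$, let $\wv=\wv(\av)$, and define the convex function
\[
\ell(\uv):=f(A\av)+\wv^TA(\uv-\av)+g(\uv).
\]
Then $\ell(\av)=\bD(\av)$. Since $f$ lies above its tangent, we have $\ell\le\bD$ and $f^*(\wv)=\wv^TA\av-f(A\av)$. Hence $\inf\ell=-\bP(\wv)$, and
\begin{equation}\label{eq:gap}
G(\av)=\bD(\av)-\inf\ell\ \ge\ \bD(\av)-\bD^\star .
\end{equation}
The subproblems \eqref{eq:sub} add up to $M(\dv):=\ell(\av+\dv)+Q(\dv)$, where $Q(\dv):=\frac K{2\tau}\sum_k\|A\dv_{[k]}\|^2$. Cauchy--Schwarz, applied over the $K$ blocks and over the $n/K$ columns of each block, gives
\[
\tfrac1{2\tau}\|A\dv\|^2\ \le\ Q(\dv)\ \le\ \tfrac n{2\tau}\|\dv\|^2 .
\]
Now take $\av=\av^{(t)}$ and condition on the earlier rounds. For all $\uv\in\dom g$ and $s\in[0,1]$,
\begin{align}
\E\,\bD(\av^{(t+1)})
&\le \E\,M(\dv^{(t)}) &&\text{by \eqref{eq:smooth}}\notag\\
&\le (1-q)\,M(\0)+q\,M\big(s(\uv-\av)\big) &&\text{by Assumption~\ref{asm}}\notag\\
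&\le \bD(\av)-qs\big(\bD(\av)-\ell(\uv)\big)+qs^2\tfrac n{2\tau}\|\uv-\av\|^2 &&\text{by convexity of $\ell$.}\label{eq:chain}
\end{align}
The case $s=0$ shows that $\delta_t$ is nonincreasing, and in particular that the iterates stay in $\dom g$ almost surely. Bounded support gives $\frac n{2\tau}\|\uv-\av\|^2\le C$. Taking the infimum over $\uv$ and then expectations, we obtain from \eqref{eq:gap}
\begin{equation}\label{eq:rec}
\delta_t-\delta_{t+1}\ \ge\ q\,(sG_t-Cs^2)\ \ge\ q\,(s\delta_t-Cs^2)
\qquad\text{for all } s\in[0,1].
\end{equation}

\paragraph{Three substitutions.}
Each condition in \eqref{eq:T} goes with one value of $s$ in \eqref{eq:rec}.
\begin{enumerate}
\item For $t<t_0$, take $s=1$. Then $\delta_{t+1}-C\le(1-q)(\delta_t-C)$, so
\[
\delta_{t_0}\ \le\ C+e^{-qt_0}\delta_0\ \le\ 2C .
\]
\item For $t_0\le t<T_0$, take $s=\delta_t/(2C)\le1$. Then $\delta_t-\delta_{t+1}\ge\frac q{4C}\delta_t^2\ge\frac q{4C}\delta_t\delta_{t+1}$. Unless $\delta_{T_0}=0$, we may divide by $\delta_t\delta_{t+1}$ and sum:
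\[
\frac1{\delta_{T_0}}\ \ge\ \frac1{2C}+\frac{q\,(T_0-t_0)}{4C}\ \ge\ \frac2\epsilon .
\]
In either case, $\delta_{T_0}\le\epsilon/2$.
\item For $T_0\le t<T$, take $s=1/(qN)\le1$ and sum:
\[
\frac1N\sum_{t=T_0}^{T-1}G_t\ \le\ \delta_{T_0}-\delta_T+\frac C{qN}\ \le\ \frac\epsilon2+\frac\epsilon2 .
\]
\end{enumerate}
This is the second inequality in \eqref{eq:main}. The first is Jensen's inequality for the convex functions $\bP$ and $\bD$. The last claim of the theorem is Jensen's inequality for $G$. For quadratic $f$ the map $\wv(\cdot)$ is affine, so $G$ is indeed convex. \qed

\subsection{Proof for Strongly Convex $g_i$ (Theorem~\ref{thm:strong})}

The chain \eqref{eq:chain} did not use bounded support. Since $\ell$ is now $\mu$-strongly convex, we may subtract $q\frac\mu2s(1-s)\|\uv-\av\|^2$ from its last line. For $s=\mu\tau/(\mu\tau+n)$ this cancels the quadratic term, and $qs=1/\kappa$. Thus
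\[
\delta_t-\delta_{t+1}\ \ge\ G_t/\kappa\ \ge\ \delta_t/\kappa ,
\]
which gives $\delta_T\le e^{-T/\kappa}\delta_0$ and $G_T\le\kappa\delta_T$. \qed

\subsection{General Aggregation Parameters}\label{app:general}

The appendix of \cite{SFJJ} allows arbitrary columns and partitions, any $\gamma\in(0,1]$, and any $\sigma'$ such that $\gamma\|A\dv\|^2\le\sigma'\sum_k\|A\dv_{[k]}\|^2$ for all $\dv$. In that setting $Q(\dv)=\frac{\sigma'}{2\tau}\sum_k\|A\dv_{[k]}\|^2$, and the first step of \eqref{eq:chain} becomes
\[
\bD(\av+\gamma\dv)\ \le\ \ell(\av+\gamma\dv)+\gamma Q(\dv)\ \le\ (1-\gamma)M(\0)+\gamma M(\dv).
\]
The second line of \eqref{eq:chain} therefore holds with $q:=\gamma(1-\Theta)$. In the third line we use $Q(\dv)\le\frac{\sigma'}{2\tau}\sum_k\sigma_k\|\dv_{[k]}\|^2$, where $\sigma_k$ is the squared spectral norm of the $k$th block of $A$. Nothing else changes. With this $q$, Theorem~\ref{thm:main} holds for $C:=2L^2\sigma'\sum_k\sigma_kn_k/\tau$, and Theorem~\ref{thm:strong} holds with $\sigma'\max_k\sigma_k$ in place of $n$. These are the data-dependent constants of \cite{SFJJ}.

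\section{The Gradient at the Averaged Iterate}

This section examines the dual vector $\wv(\bar\av)$ for non-quadratic $f$. The proofs above do not depend on it. We use \eqref{eq:gap} in the form
\begin{equation}\label{eq:fw}
G(\av)=\sup_{\uv\in\dom g}\ \big[\,\wv(\av)^TA(\av-\uv)+g(\av)-g(\uv)\,\big].
\end{equation}

\subsection{A Counterexample (Proposition~\ref{prop:counter})}\label{app:counter}

We make the iterates travel along a parabola. Their average lies off the parabola, at a point where the gradient has a component that vanishes at every iterate.

\paragraph{The loss.}
Let $m\ge9$, $\eta:=m^{-1/2}$ and $r:=1-\eta^2$. We use the shifted coordinates $(x,y,z):=\av+(1,1,0)$, in which the starting point is $(1,1,0)$ and the feasible box is $[0,2]^2\times[-1,1]$. Put
\[
h(x):=\begin{cases}x^2,&|x|\le1,\\ 2|x|-1,&|x|>1,\end{cases}
\qquad\qquad
\rho(a):=\max_{0\le p\le\eta}\big(pa-\tfrac12p^2\big).
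\]
Both functions are convex and nonnegative. The derivative $h'$ is $2$-Lipschitz with $|h'|\le2$, and $\rho'(a)$ is the point of $[0,\eta]$ nearest to $a$. Define
\[
f:=\eta^2h(x)+(1-r^2)\,y^2+\rho(a),\qquad a:=z+\eta\,\big(y-h(x)\big).
\]
Then $f$ is convex, since it is the maximum over $p\in[0,\eta]$ of the convex functions
\[
\eta(\eta-p)\,h(x)+(1-r^2)\,y^2+p\,(z+\eta y)-\tfrac12p^2 .
\]
With $p=\rho'(a)$, its gradient is
\begin{equation}\label{eq:grad}
\nabla f=\big(\,\eta(\eta-p)\,h'(x),\ \ 2(1-r^2)\,y+\eta p,\ \ p\,\big).
\end{equation}
For fixed $p\in[0,\eta]$, the right side is $4\eta^2$-Lipschitz in $(x,y,z)$. Its derivative in $p$ is $\nabla a=(-\eta h'(x),\eta,1)$, of norm at most $\sqrt{1+5\eta^2}$, and $p=\rho'(a)$ is itself $\sqrt{1+5\eta^2}$-Lipschitz. So $\nabla f$ has Lipschitz constant at most $1+9\eta^2\le2=1/\tau$.

\paragraph{The iterates.}
With $K=1$, $A=I$ and $\Theta=0$, Algorithm~\ref{alg} is projected gradient descent with step $1/2$. At a point $(x,x^2,0)$ with $0\le x\le1$ we have $a=p=0$, so by \eqref{eq:grad} the step leads to the feasible point $(rx,r^2x^2,0)$. The $t$th iterate is therefore $(r^t,r^{2t},0)$.

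Here $C=36$ and $2L^2Kn/\tau=12$. Since $f\ge0$, we have $\delta_0\le\eta^2+1-r^2\le3/m<12$. For $\epsilon=72/m$, the smallest values allowed by \cite[Theorem 1]{SFJJ} are thus $t_0=0$, $T_0=4m-2$ and $N=m$.

\paragraph{The gap.}
The average $(\bar x,\bar y,\bar z)$ has $\bar z=0$ and $\bar y-h(\bar x)=V_m$, where $V_m\in[0,1]$ is the variance of the $m$ numbers $r^t$, $T_0\le t<T$. By \eqref{eq:grad}, the third component of $\wv(\bar\av)$ is $\rho'(\eta V_m)=\eta V_m$. The feasible point $\uv=\bar\av-(0,0,1)$ in \eqref{eq:fw} gives
\[
G(\bar\av)\ \ge\ V_m/\sqrt m .
\]
As $m\to\infty$, we have $r^t-e^{-t/m}\to0$ uniformly over the window, so
\[
V_m\ \longrightarrow\ \int_4^5e^{-2\xi}\,d\xi-\Big(\int_4^5e^{-\xi}\,d\xi\Big)^2\ >\ 0 .
\]
We may take $c$ to be half of this limit. \qed

\medskip
The displayed definition of $\bar\av$ in \cite{SFJJ} omits the term $t=T_0$ while keeping the factor $1/N$, whereas the proof there includes that term. The example covers both readings. Omitting the term amounts to replacing $\av^{(T_0)}$ by $\av^{(0)}=\0$. This changes one of the $m$ numbers $r^t$ to $1$ and does not affect the limit of $V_m$.

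\subsection{Logistic Regression Loss}\label{app:logistic}

\begin{proposition}
In Theorem~\ref{thm:main}, let $f(\vv)=\sum_j\phi_j(v_j)$ with $\phi_j(v)=\log(1+e^{-b_jv})$ and $b_j=\pm1$. Put $R:=2L\max_j\|\yv_j\|_1$. Then $\E\,G(\bar\av)\le\max\{1,R\}\,\epsilon$.
\end{proposition}

\begin{proof}
All sums over $t$ run over $T_0\le t<T$. Let
\[
H:=\bP(\bar\wv)+\bD(\bar\av)\ge0,\qquad J:=\frac1N\sum_t f(A\av^{(t)})-f(A\bar\av)\ge0 .
\]
Convexity of $\bP$ and $g$ gives $H+J\le\frac1N\sum_tG(\av^{(t)})$, so $\E[H+J]\le\epsilon$.

With $p=1/(1+e^{-v})$ we have $\phi_j''=p(1-p)$ and $\phi_j'''=(1-2p)\phi_j''$. Hence both $\phi_j+\phi_j'$ and $\phi_j-\phi_j'$ are convex. Jensen's inequality for these two functions bounds $|\bar w_j-w_j(\bar\av)|$ by the contribution of $\phi_j$ to $J$, and summing over $j$ gives $\|\bar\wv-\wv(\bar\av)\|_1\le J$.

For $\uv\in\dom g$, the definition of the conjugates gives $\bar\wv^TA(\bar\av-\uv)+g(\bar\av)-g(\uv)\le H$. Since $\|A(\bar\av-\uv)\|_\infty\le R$, replacing $\bar\wv$ by $\wv(\bar\av)$ raises the left side by at most $RJ$. By \eqref{eq:fw}, $G(\bar\av)\le H+RJ\le\max\{1,R\}(H+J)$, and it remains to take expectations.
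\end{proof}

\end{document}
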